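# A Short Proof of the Doubling Dimension Bounds for PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Li and Long proved that a class of classifiers whose disagreement metric has doubling dimension $d$ can be PAC learned from $O((d+\log(1/\delta))/\epsilon)$ examples. We derive this directly from the definition of the doubling dimension, by an induction whose step uses Markov's inequality and a union bound over $4^d$ classifiers. No packings, packing estimates or sums over shells are needed.

The same induction then gives a short proof of their second upper bound, which applies to every consistent algorithm when the VC-dimension is also at most $d$. It gives that bound without the factor $\sqrt{\log(1/\epsilon)}$.

*Key words:* PAC learning, doubling dimension, sample complexity, local complexity.

## 1. Introduction

Given a distribution $D$, the distance between two classifiers in a class $F$ can be measured by the probability that they disagree. The class has doubling dimension at most $d$ if $2^d$ balls of half the radius always suffice to cover a ball. This paper gives a short explanation of why such a class can be learned from few examples.

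The main theorem of Bshouty, Li and Long [5, Theorem 5] says that some algorithm achieves error at most $\epsilon$, with probability at least $1-\delta$, from

$$O\left(\frac{d}{\epsilon}+\frac1\epsilon\log\frac1\delta\right) \tag{1}$$

examples. It requires the covering property only for radii greater than $\epsilon/4$. We prove (1) in Section 3, requiring the property only for radii greater than $\epsilon$.

The proof in [5] minimizes the training error over a cover of all of $F$, following Benedek and Itai [2]. Candidates at every distance from the target then compete at once, and most of the proof is spent controlling them. The cover is chosen to be a packing, a packing lemma counts its members in each shell around the target, two Chernoff bounds control the training errors, and a series over the shells is estimated. Zhivotovskiy's extension to noisy problems [15, Theorem 6] follows the same plan.

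We use an algorithm for which this difficulty does not arise. It first learns to error $3\epsilon$, recursively, at a fixed fraction of the cost. This places the target in a known ball, and the definition of the doubling dimension supplies $4^d$ candidates for that ball. It only remains to choose among them with fresh examples.

The second upper bound in [5], Theorem 8, says that if the VC-dimension is also at most $d$, then every algorithm that outputs a consistent member of $F$ succeeds with

$$O\left(\frac d\epsilon\sqrt{\log\frac1\epsilon}+\frac1\epsilon\log\frac1\delta\right) \tag{2}$$

examples. Its proof adds a much finer cover and a uniform large deviation lemma, proved in an appendix. In Section 4, the induction and the cover from Section 3 give the stronger bound (1) for these algorithms. The only result quoted in that section is the Sauer–Shelah lemma.

Several of the ideas have appeared before. Local covering numbers go back to Le Cam [9] and Birgé [3]. The closest relative of our algorithm is Neykov's estimator for the Gaussian sequence model [11], which repeatedly selects the best point of a packing of a shrinking ball, using the same data at every level. Rounds with fresh examples and shrinking balls are familiar from active learning [1], and Hanneke [7] analyzes consistent algorithms by induction on the sample. Applying Markov's inequality to an exponential is the classical Bernstein–Chernoff method.

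In Section 4 we intersect each error region with that of a nearby center. Kupavskii and Zhivotovskiy [8, Theorem 4 and Corollary 6], building on [10], used this device to construct $\epsilon$-nets of size $O(d/\epsilon)$. Their proof combines packings, shells, a Chernoff bound and the $\epsilon$-net theorem. It can be adapted to independent samples from $D$, so the idea that removes the square root from (2) should be credited to them. Our Lemma 3 is a form of the double sampling argument [14, 4]; see Catoni [6] for earlier versions that use exponential moments.

## 2. Preliminaries

### 2.1. Learning

Throughout, $D$ is a distribution on a set $X$, and $F$ is a nonempty class of measurable functions from $X$ to $\{0,1\}$. Write

$$\rho(g,h)=\mathbf{Pr}_{x\sim D}[g(x)\ne h(x)].$$

An *example* of a target $f\in F$ is a pair $(x,f(x))$ with $x$ drawn from $D$, independently of other examples. The *error* of $h$ is $\rho(h,f)$. An algorithm *$(\epsilon,\delta)$-learns* $F$ if, for every target in $F$, its output has error greater than $\epsilon$ with probability at most $\delta$. As in [5], the algorithm may depend on $F$, $D$, $\epsilon$ and $\delta$.

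A *consistent hypothesis finder* is an algorithm that returns a member of $F$ agreeing with all of its examples, whenever there is one.

### 2.2. Doubling dimension and VC-dimension

Let $B(h,r)=\{g\in F:\rho(g,h)\le r\}$ for $h\in F$. The *$\epsilon$-doubling dimension* $d_\epsilon$ is the least $d$ for which every ball of radius $r>\epsilon$ is covered by at most $2^d$ balls of radius $r/2$. It is nonincreasing in $\epsilon$, and $d_0$ is the doubling dimension.

Applying the definition at the radii $3\epsilon$ and $3\epsilon/2$ shows that, if $d_\epsilon\le d$, then

$$\text{every ball of radius }3\epsilon\text{ is covered by at most }4^d\text{ balls of radius }3\epsilon/4. \tag{3}$$

A family $\mathcal A$ of sets *shatters* $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\mathcal A$. Its *VC-dimension* is the largest size of a shattered set. We write $\mathrm{VC}(F)$ for the VC-dimension of $\{h^{-1}(1):h\in F\}$. The next lemma is used only in Section 4.

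**Lemma 1 ([12, 13]).** *If $\mathcal A$ has VC-dimension at most $d$ and $|S|\le N$, then*

$$|\{A\cap S:A\in\mathcal A\}|\le\sum_{0\le k\le d}\binom Nk.$$

### 2.3. Probability

In Section 3, covers and tie-breaking orders are fixed in advance. The algorithm can then encounter only finitely many classifiers, so no question of measurability arises. In Section 4 we make the customary assumption that the events quantifying over the class are measurable, which is automatic for countable classes.

## 3. The main upper bound

**Theorem 2.** *Let $\epsilon>0$ and $0<\delta<1$, and suppose $d_\epsilon\le d$. Some algorithm with outputs in $F$ $(\epsilon,\delta)$-learns $F$ from at most*

$$\frac{300}{\epsilon}\left(d+\ln\frac1\delta\right)$$

*examples.*

Since $d_\epsilon\le d_{\epsilon/4}\le d_0$, this contains both assertions of [5, Theorem 5].

**Proof:** We may assume $d\ge1$. Otherwise each ball of radius greater than $\epsilon$ lies in a single ball of half its radius, so $F$ lies in a ball of radius $\epsilon$, and we can output its center.

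We use induction on the least integer $k\ge0$ with $3^k\epsilon\ge1$, for all $\delta$ at once. If $\epsilon\ge1$, output any member of $F$. Otherwise put

$$L=d+\ln(1/\delta),\qquad n=\lceil 120L/\epsilon\rceil,$$

and proceed as follows.

1. Run the $(3\epsilon,\delta/2)$-learner given by the induction hypothesis, obtaining $h$.
2. Cover $B(h,3\epsilon)$ as in (3), and output a center that makes the fewest mistakes on $n$ fresh examples.

Since $L\ge1$, the number of examples used is at most

$$\frac{300(L+\ln2)}{3\epsilon}+n\le\frac{170L}{\epsilon}+\frac{121L}{\epsilon}\le\frac{300L}{\epsilon}. \tag{4}$$

With probability at least $1-\delta/2$, the target lies in $B(h,3\epsilon)$. Condition on any such $h$. Some center $g^*$ then has error at most $3\epsilon/4$. Let $g$ be a center with error greater than $\epsilon$, and let $a_i,b_i\in\{0,1\}$ indicate mistakes by $g$ and $g^*$, respectively, on the $i$th fresh example. In each of the four cases,

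$$(6/7)^{a_i-b_i}\le1-\frac{a_i}{7}+\frac{b_i}{6}.$$

The right side has expectation at most $1-\epsilon/7+\epsilon/8=1-\epsilon/56$. The algorithm can choose $g$ only if $\sum_i a_i\le\sum_i b_i$. By Markov's inequality and independence,

$$\mathbf{Pr}[g\text{ is chosen}]\le\mathbf{Pr}\left[\prod_{i=1}^n(6/7)^{a_i-b_i}\ge1\right]\le e^{-\epsilon n/56}\le8^{-L}\le8^{-d}\delta,$$

where we used $120/56>\ln 8$. There are at most $4^d$ centers, so step 2 fails with probability at most $2^{-d}\delta\le\delta/2$. The total probability of failure is therefore at most $\delta$. □

## 4. The same bound for consistent hypothesis finders

A consistent hypothesis finder need not output a center, so now the examples must eliminate all the bad classifiers in a ball. Each of these makes many mistakes inside one small set, the error region of the ball's center. The following lemma handles this situation.

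**Lemma 3.** *Let $0<\epsilon\le1$, and let $E\subseteq X$ satisfy $D(E)\le4\epsilon$. Let $\mathcal A$ be a family of subsets of $E$ with VC-dimension at most $d$, each of probability at least $\epsilon/4$. The probability $q$ that some $A\in\mathcal A$ contains none of $n$ independent draws from $D$ satisfies*

$$q\le80^de^{-\epsilon n/10}.$$

**Proof:** Draw $x_1,\dots,x_{2n}$ independently from $D$, and define

$$T_A=\{i:x_i\in A\},\qquad\mathcal T=\{T_A:A\in\mathcal A\},\qquad W=\sum_{T\in\mathcal T,\ T\subseteq\{n+1,\dots,2n\}}2^{|T|}.$$

It suffices to prove the three inequalities

$$q\,e^{\epsilon n/5}\ \le\ \mathbf E[W]\ \le\ \mathbf E|\mathcal T|\ \le\ 80^de^{\epsilon n/10}.$$

For the first, fix $x_1,\dots,x_n$ that all lie outside some $A\in\mathcal A$. Then $W\ge2^{|T_A|}$. The expectation of $2^{|T_A|}$ over the remaining points is $(1+D(A))^n\ge(1+\epsilon/4)^n\ge e^{\epsilon n/5}$.

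For the second, note that by symmetry every fixed $k$-element set of indices belongs to $\mathcal T$ with the same probability $p_k$. Hence

$$\mathbf E[W]=\sum_k2^k\binom nkp_k\le\sum_k\binom{2n}kp_k=\mathbf E|\mathcal T|,$$

because $2^k\binom nk$ counts the $k$-element sets that take at most one element from each of $n$ disjoint pairs.

For the third, let $N$ be the number of indices $i$ with $x_i\in E$. Lemma 1 gives

$$|\mathcal T|\le\sum_{k=0}^N\binom Nk80^{d-k}=80^d\left(1+\frac1{80}\right)^N.$$

The right side has expectation $80^d(1+D(E)/80)^{2n}\le80^de^{\epsilon n/10}$. □

We can now repeat the induction of Section 3.

**Theorem 4.** *Let $\epsilon>0$ and $0<\delta<1$, and suppose $d_\epsilon\le d$ and $\mathrm{VC}(F)\le d$. Fix a target $f\in F$ and draw*

$$m\ge\frac{300}{\epsilon}\left(d+\ln\frac1\delta\right)$$

*examples. With probability at least $1-\delta$, every $h\in F$ of error greater than $\epsilon$ misclassifies one of them. Thus every consistent hypothesis finder $(\epsilon,\delta)$-learns $F$ from $m$ examples.*

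**Proof:** If $d<1$, then $\mathrm{VC}(F)=0$ and $F=\{f\}$, so assume $d\ge1$. Use the same induction, $L$ and $n$ as in Theorem 2. There is nothing to prove when $\epsilon\ge1$.

For $\epsilon<1$, inequality (4) shows that the induction hypothesis for $(3\epsilon,\delta/2)$ applies to the first $m-n$ examples. Except with probability $\delta/2$, they eliminate every classifier of error greater than $3\epsilon$. The last $n$ examples must eliminate

$$H=\{h\in F:\epsilon<\rho(h,f)\le3\epsilon\}.$$

Cover $B(f,3\epsilon)$ as in (3), and write $E_h=\{x:h(x)\ne f(x)\}$. For each center $g$ whose ball meets $H$, let

$$\mathcal A_g=\{E_h\cap E_g:h\in H\cap B(g,3\epsilon/4)\}.$$

This family satisfies the hypotheses of Lemma 3 with $E=E_g$:

- By the triangle inequality, $D(E_g)\le3\epsilon+3\epsilon/4\le4\epsilon$.
- Since $g$ and $h$ disagree on $E_h\setminus E_g$, we have $D(E_h\cap E_g)\ge\rho(h,f)-\rho(g,h)>\epsilon/4$.
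- A set shattered by $\mathcal A_g$ lies in $E_g$, so it is shattered by $\{E_h:h\in F\}$, and hence by $F$. Thus $\mathcal A_g$ has VC-dimension at most $d$.

If some $h\in H$ agrees with the last $n$ examples, then those examples all avoid a member of some $\mathcal A_g$. By Lemma 3 and a union bound over the centers, this has probability at most

$$4^d\,80^de^{-\epsilon n/10}\le320^de^{-12L}\le(320e^{-12})^d\,\delta\le\delta/2.$$

Adding the two failure probabilities completes the induction. □

## 5. Conclusion

Both upper bounds of [5] reduce to one task: lowering the error from $3\epsilon$ to $\epsilon$. That task involves a single ball and the $4^d$ smaller balls that cover it. An algorithm that knows $D$ can compare their centers directly. For an arbitrary consistent algorithm, the VC-dimension costs a further factor of $80^d$ in the union bound, which does not change the order of the sample size. We have not tried to optimize the constants.
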